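\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\Pr{\mathbf{P}}
\def\S{\mathcal{S}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\M{\mathcal{M}}
\def\Er{\mathcal{E}}
\def\1{\mathbf{1}}
\def\tr{\top}
\def\topt{\theta_{\mathrm{opt}}}

\title{On Convergence of Unconstrained Gradient-based TD Algorithms:\\ How Far Can the Two Time-Scales Be Separated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study GTDa and GTDb, the two-time-scale gradient temporal-difference algorithms with eligibility traces, for off-policy evaluation in finite Markov decision processes. Yu (2017) proved that they converge in probability for all slowly varying, diminishing stepsizes $\alpha_n\ll\beta_n$, provided that the iterates are projected onto bounded sets. We determine when the projections can be removed.

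Let $\kappa\in(1,2]$ be the tail index of the traces, with $\kappa=2$ in the finite-variance case, and let the projected Bellman equation have a unique solution. We prove that the unconstrained algorithms converge in probability if the sum of $(\alpha_i\beta_i)^{\kappa/2}$ over a unit interval of slow time tends to zero. For nondegenerate models with $\kappa<2$ we prove that this condition is also necessary. The two time-scales can therefore be too far apart: for regular stepsizes one needs $\beta_n\ll\alpha_n^{2/\kappa-1}$. In particular, the standard choice $\alpha_n=1/n$, $\beta_n=n^{-2/3}$ fails on a two-state problem on which the constrained algorithms converge. For constant and regularly diminishing stepsizes we show that the error has the exact order $\alpha_n^{1-1/\kappa}+\beta_n\alpha_n^{1-2/\kappa}$. The convergence results cover state-dependent, history-dependent and composite $\lambda$-parameters, and they require no power of the stepsizes to be summable.
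\end{abstract}

\tableofcontents

\section{Introduction}

Gradient-based temporal-difference (TD) algorithms evaluate a target policy from data produced by another policy, by stochastic descent on a projected Bellman error \cite{Sut09,Mae11}. They update a weight vector $\theta_n$ with a stepsize $\alpha_n$, and an auxiliary vector $x_n$ with a larger stepsize $\beta_n$. Yu \cite{Yu17} analyzed two such algorithms, GTDa and GTDb, which are GTD2 and TDC equipped with eligibility traces. The main theorem there \cite[Theorem 3.1; see also Theorems 3.2, 3.4, 3.6]{Yu17} shows that $\theta_n$ approaches the optimal set in probability, uniformly over ever longer stretches of iterations. It allows unbounded traces, and it asks little more of the stepsizes than that they vary slowly and that $\alpha_n/\beta_n\to0$. It concerns constrained algorithms, however. Both iterates are projected onto balls, which have to be large enough to contain quantities that the user does not know.

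Our purpose is to remove the constraints from this theorem. This turns out to be possible only if the time-scales are not too far apart. Each model has a tail index $\kappa\in(1,2]$, which is computed from a spectral radius (Condition~\ref{cond-kappa}). With $m(n,1)$ denoting the iteration one unit of slow time after $n$, the decisive condition is
\begin{equation}\label{eq-crit}
 \lim_{n\to\infty}\ \sum_{i=n}^{m(n,1)}(\alpha_i\beta_i)^{\kappa/2}=0 .
\end{equation}
It holds whenever $\beta_n\alpha_n^{1-2/\kappa}\to0$, and so it holds automatically if $\kappa=2$. Assuming that the projected Bellman equation has a unique solution, we prove the following for unconstrained GTDa and GTDb:
\begin{itemize}
\item Under the stepsize assumption of \cite{Yu17} and \eqref{eq-crit}, the iterates converge in probability, uniformly over ever longer stretches, for all three ways of setting $\lambda$ considered there (Theorem~\ref{thm-conv}).
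\item For nondegenerate models with $\kappa<2$, the iterates do not converge in probability if \eqref{eq-crit} fails (Theorem~\ref{thm-nec}). As a result, every pair of polynomial two-time-scale stepsizes fails on some two-state problem, whereas $\beta_n=\alpha_n\log(1/\alpha_n)$ succeeds on every problem (Corollary~\ref{cor-univ}).
\item For constant and regularly diminishing stepsizes, the error is of order
\begin{equation}\label{eq-rate}
 \Delta_n=\alpha_n^{1-1/\kappa}+\beta_n\,\alpha_n^{1-2/\kappa}
\end{equation}
in probability (Theorem~\ref{thm-rate}). This order is exact for the same nondegenerate models (Theorem~\ref{thm-lower}).
\end{itemize}

Informally, the reason is that a large trace acts twice. A trace of size $t$ moves $x_n$ by about $\beta_nt$. The trace is still large at the next iteration, where it multiplies the displaced $x_n$ and moves $\theta_n$ by about $\alpha_n\beta_nt^2$. The largest trace among the $1/\alpha_n$ iterations that $\theta_n$ needs in order to recover has size about $\alpha_n^{-1/\kappa}$, which gives the second term of \eqref{eq-rate}. Projecting $x_n$ caps the first of the two moves, and this explains why no condition like \eqref{eq-crit} appears in \cite{Yu17}.

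The earlier results we know for unconstrained GTD with traces concern almost sure convergence. Karmakar and Bhatnagar \cite{KB18} treat GTDb with bounded traces and assume that the iterates are bounded. Yu \cite[Theorem 5.5]{Yu17} treats single-time-scale GTDa with bounded traces. Liu, Chen and Zhang \cite{LCZ25} allow unbounded traces on a single time-scale, with stepsizes of order $1/n$. Closest to our work, Mahadevan et al.\ \cite{MCLZ26} prove a stability theorem for two time-scales and apply it to unconstrained GTDb with traces. Their theory rests on pathwise averaging conditions in the style of \cite{KY03}, under which the increments of the fast iterates tend to zero almost surely. We impose no pathwise condition, and so we can treat constant and arbitrarily slowly diminishing stepsizes. We also obtain necessity and rates. Moreover, Corollary~\ref{cor-univ} shows that the usual square-summability conditions do not by themselves ensure convergence of the unconstrained algorithms, even in probability. The possibility that almost sure convergence fails under such stepsizes was raised in \cite[Section 6]{Yu17}.

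Rates for linear two-time-scale iterations are known when the noise has finite variance or is bounded \cite{KT04,Kal20,HKM24,Kwon24}. For bounded Markov noise and constant stepsizes, Kwon et al.\ \cite{Kwon24} obtain, up to logarithms, the order $\sqrt\alpha+\beta$, which is \eqref{eq-rate} with $\kappa=2$. In that theory a wide separation of the time-scales does not prevent convergence. For a single time-scale with infinite-variance noise, see \cite{CYOB26,Ngu26}; the first term of \eqref{eq-rate} is the order familiar from that setting. The new elements here are the second term and the criterion \eqref{eq-crit}, which have no single-time-scale counterpart. Our proofs draw on several known ideas: power tails of random linear recursions \cite{Kes73,dS05,Roi07}, the Poisson equation \cite{BMP90}, the cutting of random matrix products into blocks \cite{DMNSW21}, and stability through logarithmic moments \cite{Bra86}.

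Section~\ref{sec-prel} describes the algorithms and derives the properties of the traces that we need. Section~\ref{sec-up} proves the convergence results, and Section~\ref{sec-low} their converses. Each of these two sections begins with a list of its theorems. Section~\ref{sec-disc} discusses what remains open.

\section{Preliminaries}\label{sec-prel}

\subsection{Problem Setup and the Two Algorithms}

We use the setting of \cite{Yu17}. The observed states $\{S_n\}$ form a Markov chain on a finite set $\S$, with the transition matrix $P^o$ of the behavior policy. The target policy has transition matrix $P$. The discount factors $\gamma(s)\in[0,1]$ form the diagonal matrix $\Gamma$, and the features $\phi(s)\in\mathbb R^d$ form the rows of $\Phi$. We write $\rho(s,s')=P_{ss'}/P^o_{ss'}$ (with $0/0=0$), $\rho_n=\rho(S_n,S_{n+1})$, $\gamma_n=\gamma(S_n)$ and $\phi_n=\phi(S_n)$. The rewards are $R_{n+1}=r(S_n,S_{n+1})+\omega_{n+1}$. Given all the states, the $\omega_{n+1}$ are independent, with mean zero, finite variance and a law determined by $(S_n,S_{n+1})$.

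For a partition $\S=\S_1\cup\dots\cup\S_\ell$, the trace is
\[
 e_n=\sum_{i=1}^\ell e_n^{(i)},\qquad e^{(i)}_n=\lambda^{(i)}_n\gamma_n\rho_{n-1}e^{(i)}_{n-1}+\phi_n\1(S_n\in\S_i),\qquad \lambda^{(i)}_n\in[0,1].
\]
This is the composite scheme of \cite[Section 3.4]{Yu17}. The two basic schemes correspond to $\ell=1$.

\begin{assumption}[Conditions of \cite{Yu17} on the model]\label{as-model}\hfill
\begin{itemize}
\item[\rm(i)] $I-P\Gamma$ is invertible, $P^o$ is irreducible, and $P^o_{ss'}=0$ implies $P_{ss'}=0$.
\item[\rm(ii)] For each $i$, the parameter is either state-dependent, $\lambda^{(i)}_n=\lambda^{(i)}(S_n)$, or history-dependent, $\lambda^{(i)}_n=\lambda^{(i)}(y_n,e^{(i)}_{n-1})$. The memory state $y_n$ lies in a finite set and is a function of $(y_{n-1},S_n)$, and the chain $\{(S_n,y_n)\}$ has one recurrent class. In the history-dependent case, the maps $e\mapsto\lambda^{(i)}(y,e)e$ are nonexpansive in a common norm, and $\lambda^{(i)}_n\gamma_n\rho_{n-1}e^{(i)}_{n-1}$ is bounded by a constant.
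\end{itemize}
\end{assumption}

Put $A_n=\rho_ne_n(\phi_n-\gamma_{n+1}\phi_{n+1})^\tr$, $b_n=\rho_nR_{n+1}e_n$ and $H_n=\phi_n\phi_n^\tr$. Both unconstrained algorithms have the form
\begin{equation}\label{eq-alg}
\begin{aligned}
 \theta_{n+1}&=\theta_n+\alpha_n\big(\iota\,(b_n-A_n\theta_n)+G_nx_n\big),\\
 x_{n+1}&=x_n+\beta_n\big(b_n-A_n\theta_n-H_nx_n\big),
\end{aligned}
\end{equation}
where
\[
 \text{GTDa: }\ \iota=0,\ \ G_n=A_n^\tr;\qquad
 \text{GTDb: }\ \iota=1,\ \ G_n=-\rho_n\gamma_{n+1}\phi_{n+1}\sum_{i=1}^\ell(1-\lambda^{(i)}_{n+1})(e^{(i)}_n)^\tr .
\]
The initial condition is deterministic or, more generally, takes finitely many values.

We use the following facts from \cite[Theorem 2.1, Proposition 2.1, Section 3.4]{Yu17}. The chain $Z_n=(S_n,y_n,e_n^{(1)},\dots,e_n^{(\ell)})$ has an invariant probability measure $\zeta$, under which the traces are integrable. The stationary means of $A_n,b_n,H_n,G_n$ are
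\[
 A=\Phi^\tr\Xi(I-P^{(\lambda)})\Phi,\qquad b=\Phi^\tr\Xi\,r^{(\lambda)},\qquad H=\Phi^\tr\Xi\,\Phi,\qquad G=A^\tr-\iota H .
\]
Here $\Xi$ is the diagonal matrix of the invariant distribution $\xi$ of $P^o$, and $v\mapsto r^{(\lambda)}+P^{(\lambda)}v$ is the generalized Bellman operator associated with the $\lambda$-parameters.

\begin{assumption}[Unique solution]\label{as-A}
The matrix $A$ is nonsingular.
\end{assumption}

Then $H$ and $B=A^\tr H^{-1}A$ are positive definite, and the projected Bellman error has the unique minimizer $\topt=A^{-1}b$. The constrained theorems of \cite{Yu17} do not need this assumption, but the unconstrained single-time-scale theorem there makes it when no regularizer is present. See also Remark~\ref{rem-ext}.

The stepsizes are positive and deterministic. We write
\[
 \sigma_n=\sqrt{\alpha_n\beta_n},\qquad \nu_n=\Big|\frac{\alpha_{n+1}}{\alpha_n}-1\Big|+\Big|\frac{\beta_{n+1}}{\beta_n}-1\Big|,\qquad
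 m(n,T)=\min\Big\{m\ge n\ \Big|\ \sum_{i=n}^{m+1}\alpha_i>T\Big\}.
\]
For positive stepsizes, the next assumption is equivalent to \cite[Assumption 3.1]{Yu17}.

\begin{assumption}[Diminishing stepsizes]\label{as-step}
$\sum_n\alpha_n=\infty$, and $\beta_n$, $\alpha_n/\beta_n$ and $\nu_n$ tend to zero.
\end{assumption}

The Euclidean and operator norms are denoted by $|\cdot|$. The $\sigma$-field $\F_n$ is generated by the initial condition, $S_0,\dots,S_n$ and $R_1,\dots,R_n$. We write $\E_n,\Pr_n$ for conditioning on $\F_n$, and $\|X\|_{t,n}=(\E_n|X|^t)^{1/t}$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the model, on $\kappa$ and on the initial traces, but not on the stepsizes or the time indices. We use two standard inequalities for martingale differences $d_i$, from \cite{vBE65} and \cite{Bur73} respectively:
\begin{equation}\label{eq-mart}
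 \E\Big|\sum_id_i\Big|^t\le C\sum_i\E|d_i|^t\quad(1\le t\le2),\qquad
 \E\max_N\Big|\sum_{i<N}d_i\Big|^t\le C\,\E\Big(\sum_i\E_i|d_i|^2\Big)^{t/2}\quad(0<t\le2).
\end{equation}

\subsection{Properties of the Traces}

\subsubsection{The tail index}

Let $\bar\lambda(s)$ be the largest $\lambda^{(i)}(s)$ among the state-dependent components, or $0$ if there are none, and let $\Lambda$ be the corresponding diagonal matrix. Put $a(s,s')=\bar\lambda(s')\gamma(s')\rho(s,s')$ and
\[
 L_{k,n}=\prod_{i=k+1}^na(S_{i-1},S_i),\qquad f_n=\sum_{i=0}^nL_{i,n},\qquad f_{k,n}=\sum_{i=k+1}^nL_{i,n}.
\]
The scalar $f_n\ge1$ dominates the traces: $|e_n^{(i)}|\le Cf_n$. We fix $c_1$ with $|e_n|,|A_n|,|G_n|\le c_1f_n$. Note that $f_{n+1}\le Cf_n$ and
\begin{equation}\label{eq-split}
 f_n=f_{k,n}+L_{k,n}f_k\qquad(k\le n).
\end{equation}

For $t\ge1$, let $\varrho(t)$ be the spectral radius of the matrix $M(t)$ with entries $P^o_{ss'}a(s,s')^t$. The function $\varrho$ is continuous, and it is log-convex by H\"older's inequality. Also $\varrho(1)<1$, because $M(1)=P\Gamma\Lambda$.

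\begin{cond}[Tail index]\label{cond-kappa}
The number $\kappa\in(1,2]$ satisfies one of the following:
\begin{itemize}
\item[\rm(a)] $\varrho(\kappa)<1$;
\item[\rm(b)] $\varrho(\kappa)=1$, $\kappa<2$, and $P\Gamma\Lambda$ is irreducible.
\end{itemize}
\end{cond}

This condition does not restrict the model, since (a) holds for all $\kappa$ close to $1$. For purely history-dependent $\lambda$ it holds with $\kappa=2$. \emph{Assumptions~\ref{as-model}--\ref{as-A} and Condition~\ref{cond-kappa} are in force from now on.} We fix $1<p<p'<\kappa$ and put
\[
 \psi(t)=\min(t^2,t),\qquad \chi(t)=\min(t^2,t^p).
\]
For the two-sided stationary version of $\{S_n\}$, let $\bar f_n=\sum_{i\le n}L_{i,n}$. The tail bound in the next lemma is of Kesten's type \cite{Kes73,dS05,Roi07}. We include a proof, which needs no non-lattice condition.

\begin{lem}\label{lem-tail}
There is $q\in(0,1)$ such that for all $k\le n$ and $\tau>0$,
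\[
 \|L_{k,n}\|_{p',k}\le Cq^{n-k},\qquad \|f_{k,n}\|_{p',k}\le C,\qquad \E_k\,\chi(\tau f_{k,n})\le C\tau^\kappa .
\]
Likewise $\|f_n\|_{p'}\le C$ and $\E\chi(\tau f_n)\le C\tau^\kappa$. In case {\rm(b)}, $\Pr(\bar f_0>t)\le Ct^{-\kappa}$ for all $t>0$.
\end{lem}

\begin{proof}
We have $\E_kL_{k,n}^t=(M(t)^{n-k}\1)(S_k)$, and $\varrho(p')<1$ by log-convexity. This gives the bound on $L_{k,n}$. Minkowski's inequality then bounds $f_{k,n}$, $f_n$ and $\bar f_0$ in $L^{p'}$. An expectation of a nonnegative function from a given state is at most $1/\min_s\xi_s$ times its stationary expectation. Since $f_{k,n},f_n\le\bar f_n$, it remains to prove $\E\chi(\tau\bar f_0)\le C\tau^\kappa$. In case (a) this follows from $\chi(t)\le t^\kappa$ and $\E\bar f_0^\kappa<\infty$. In case (b) it follows by integrating the tail bound, because $p<\kappa<2$.

To prove the tail bound, take a positive vector $\upsilon$ with $M(\kappa)\upsilon=\upsilon$, and let $Y_n=\upsilon(S_n)\bar f_n^\kappa$. For fixed $j$ we have $\bar f_j=L_{0,j}\bar f_0+f_{0,j}$, where $L_{0,j}$ and $f_{0,j}$ are bounded. Conditioning on the states up to time $0$, we get
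\[
 \E_0Y_j\le Y_0+C_j\bar f_0^{\kappa-1},\qquad \E_0Y_j^{1/\kappa}\le C(q^jY_0^{1/\kappa}+1).
\]
Since $\min(y,t)\le t^{1-1/\kappa}y^{1/\kappa}$, the second inequality lets us fix $j$ so that, for all large $t$, $\E_0\min(Y_j,t)\le t/2$ on $\{t\le Y_0\le2t\}$. Together with the first inequality, this gives
\[
 \E_0\min(Y_j,t)\le\min(Y_0,t)+C_j\bar f_0^{\kappa-1}-\tfrac t2\1(t\le Y_0\le2t).
\]
Taking expectations and using stationarity, we obtain $\Pr(t\le Y_0\le2t)\le C/t$. Summing over $t,2t,4t,\dots$ finishes the proof.
\end{proof}

\begin{lem}\label{lem-sums}\hfill
\begin{itemize}
\item[\rm(i)] $\E\big(\sum_{n=m}^{m'}f_n^2\big)^{1/2}\le C(m'-m+1)^{1/\kappa}$.
\item[\rm(ii)] Let $\tau_n>0$, $m\le n<m'$, be deterministic, with $\tau_{n+1}\le q^{-1/2}\tau_n$ and $D=\sum_n\tau_n^\kappa\le1$. Then $\big\|\sum_n\psi(\tau_nf_n)\big\|_{p,m}\le C(D^{1/p}+\tau_mf_m)$.
\end{itemize}
\end{lem}

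\begin{proof}
For (i), apply $(\sum t_n^2)^{1/2}\le1+\sum\psi(t_n)$ to $t_n=(m'-m+1)^{-1/\kappa}f_n$, and use $\psi\le\chi$.

For (ii) we use $\psi(s+t)\le4\psi(s)+4t$. With $\psi_n=\psi(\tau_nf_{m,n})$ this gives
\[
 \sum_n\psi(\tau_nf_n)\le4\sum_n\psi_n+4f_m\sum_n\tau_nL_{m,n},
\]
and the last term has norm at most $C\tau_mf_m$. Applied to $f_{m,n}=f_{k,n}+L_{k,n}f_{m,k}$, it also gives $\E_k\sum_{n\ge k}\psi_n\le C(1+\tau_kf_{m,k})$. By convexity, $(\sum_n\psi_n)^p\le p\sum_k\psi_k(\sum_{n\ge k}\psi_n)^{p-1}$. Jensen's inequality and $\psi(t)(1+t)^{p-1}\le2\chi(t)$ now yield
\[
 \E_m\Big(\sum_n\psi_n\Big)^p\le C\sum_k\E_m\chi(\tau_kf_{m,k})\le CD. \qedhere
\]
\end{proof}

\subsubsection{A martingale decomposition}

We call a sequence of random vectors or matrices $\epsilon_n$ \emph{centered} if $\epsilon_n$ is $\F_{n+1}$-measurable, $|\epsilon_n|\le Cf_n(1+|\omega_{n+1}|)$, and
\[
 \epsilon_n=d_n+g_n-g_{n+1},\qquad \E_nd_n=0,\qquad \E_n|d_n|^2\le Cf_n^2,\qquad |g_n|\le Cf_n,
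\]
with $g_n$ being $\F_n$-measurable. Linear combinations of centered sequences are centered. For any sequence $Y_n$, summation by parts gives
\begin{equation}\label{eq-parts}
 \sum_{n=k}^{N-1}\epsilon_nY_n=\sum_{n=k}^{N-1}d_nY_n+g_kY_k-g_NY_N+\sum_{n=k}^{N-1}g_{n+1}(Y_{n+1}-Y_n).
\end{equation}

\begin{lem}\label{lem-poisson}
The sequences $A_n-A$, $b_n-b$, $H_n-H$ and $G_n-G$ are centered.
\end{lem}

\begin{proof}
Let $\epsilon_n$ be one of them. Write $z=(\mathsf s,\mathsf e)$, where $\mathsf s=(s,y)$ and $\mathsf e$ collects the traces. Let $\mathsf P$ and $\Pi$ be the transition kernels of $\{Z_n\}$ and $\{(S_n,y_n)\}$. Then $\E_n\epsilon_n=w(Z_n)$, where $w$ is Lipschitz in $\mathsf e$ and $\int w\,d\zeta=0$.

By Assumption~\ref{as-model}(ii), two trace processes driven by the same states and memory states differ at time $n$ by at most $C|\mathsf e_0-\mathsf e_0'|\prod_{i=1}^n\gamma_i\rho_{i-1}$. The mean of this product is at most $Cq_1^n$ for some $q_1<1$. Hence $\mathsf P^nw$ has Lipschitz constant $Cq_1^n$ in $\mathsf e$. Also $\E|\mathsf e_k|\le C(1+|\mathsf e_0|)$. So the functions $w_n(\mathsf s)=\mathsf P^nw(\mathsf s,0)$ are uniformly bounded, and
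\[
 |\mathsf P^{n+k}w(z)-\Pi^kw_n(\mathsf s)|\le Cq_1^n(1+|\mathsf e|).
\]

Let $j$ be the period of the recurrent class of $\Pi$, and put $w^\circ=j^{-1}\sum_{i<j}\mathsf P^iw$. As $k\to\infty$, the matrix $j^{-1}\sum_{i<j}\Pi^{k+i}$ converges geometrically to a matrix with equal rows. After enlarging $q_1$, it follows that $\mathsf P^{n+k}w^\circ$ is within $C(q_1^n+q_1^k)(1+|\mathsf e|)$ of a constant. Integration with respect to $\zeta$ shows that this constant is $O(q_1^n+q_1^k)$. Therefore
\[
 \hat w=\sum_{n\ge0}\mathsf P^nw^\circ+j^{-1}\sum_{i<j}\sum_{l<i}\mathsf P^lw
\]
is well defined, with $|\hat w(z)|\le C(1+|\mathsf e|)$ and $\hat w-\mathsf P\hat w=w$. Take $g_n=\hat w(Z_n)$ and $d_n=\epsilon_n-g_n+g_{n+1}$.
\end{proof}

\section{Convergence Analyses I: Removing the Constraints}\label{sec-up}

The results of this section are:
\begin{itemize}
\item convergence for diminishing stepsizes under \eqref{eq-crit}: Theorem~\ref{thm-conv};
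\item an error bound for constant and regularly diminishing stepsizes: Theorem~\ref{thm-rate}.
\end{itemize}
We first study the algorithm over a short window of slow time, where we eliminate the fast iterate. We then show that a window contracts the error with high probability, and that the logarithm of its expansion factor has a $p$-th moment. This suffices to chain the windows together. No moment of the iterates themselves is used.

\subsection{The Algorithm on One Window}

For a window $\I=[m,m')$ of iterations, put
\[
 T_\I=\sum_{n\in\I}\alpha_n,\qquad D_\I=\sum_{n\in\I}\sigma_n^\kappa .
\]
We call $\I$ \emph{$h$-fine} if $T_\I\le1$, $D_\I\le h$, and $\beta_n,\alpha_n/\beta_n,\nu_n\le h$ for $n\in\I$. All windows below are $h$-fine with $h$ below a threshold that depends only on the model. In particular, $h|\phi(s)|^2\le1/2$ and $1+h\le q^{-1/2}$. The letter $\eta$ denotes any number between $\max_\I\alpha_n/\beta_n$ and $h$. Summation indices range over $\I$ unless stated otherwise, and $Y^*=\max_{m\le n\le m'}|Y_n|$.

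Consider the linear system
\begin{equation}\label{eq-sys}
 u_{n+1}=u_n+\alpha_n(\epsilon_n'+G_nx_n-\iota A_nu_n),\qquad
 x_{n+1}=(I-\beta_nH_n)x_n+\beta_n(\epsilon_n-A_nu_n),
\end{equation}
with forcing terms $\epsilon_n,\epsilon'_n$. The algorithm \eqref{eq-alg} is the case
\begin{equation}\label{eq-forcing}
 u_n=\theta_n-\topt,\qquad \epsilon_n=b_n-A_n\topt,\qquad \epsilon_n'=\iota\epsilon_n,
\end{equation}
in which the forcing is centered. The \emph{open-loop solution} $(\hat u_n,\hat x_n)$ has the same forcing and the same value at time $m$, but the two terms $A_nu_n$ are deleted from \eqref{eq-sys}. Let $\Psi_{n,k}=(I-\beta_{n-1}H_{n-1})\cdots(I-\beta_kH_k)$, with $\Psi_{k,k}=I$. Then $|\Psi_{n,k}|\le1$ and $|\Psi_{n,k+1}|\le2|\Psi_{n,k}|$.

\begin{lem}\label{lem-psi}
There is $c_0>0$ such that, with $\pi_{k,n}=\exp(-c_0\sum_{i=k}^{n-1}\beta_i)$,
\[
 \big\|(1+f_{k,n})\,|\Psi_{n,k}|\big\|_{p,k}\le C\pi_{k,n}\qquad(m\le k\le n\le m').
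\]
Moreover, $\sum_{k<n}\beta_k\pi_{k,n}\le C$ for each $n$, and $\sum_{n\ge k}\beta_n\pi_{k,n}\le C$ for each $k$.
\end{lem}

\begin{proof}
Let $j=|\S|$. By irreducibility and the positive definiteness of $H$, we have $\E_k\sum_{i=k}^{k+j-1}H_i\succeq cI$. Also $\Psi_{k+j,k}=I-\beta_k\sum_{i=k}^{k+j-1}H_i+O(h\beta_k)$. Hence $\E_k|\Psi_{k+j,k}x|^2\le(1-c\beta_k)|x|^2$ for small $h$. Iterating gives $\E_k|\Psi_{n,k}|^2\le C\exp(-c\sum_{i=k}^{n-1}\beta_i)$. The same bound holds for all higher powers, since $|\Psi_{n,k}|\le1$. H\"older's inequality and $\|f_{k,n}\|_{p',k}\le C$ give the first claim. The two sums are compared with $\int_0^\infty e^{-c_0t}dt$.
\end{proof}

The effect of the deleted terms is measured by the following quantities, which do not depend on the rewards:
\[
 V_k=c_1\sum_{n\ge k}\alpha_nf_n|\Psi_{n,k}|,\quad
 F_k=c_1f_k(\alpha_k+\beta_kV_{k+1}),\quad
 Q=\prod_{k}(1+F_k),\quad
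 W=c_1\sum_k\beta_kf_k|\Psi_{m',k+1}|.
\]

\begin{lem}\label{lem-comp}
For any forcing and any value at time $m$,
\[
 u^*\le Q\hat u^*,\qquad |u_{m'}-\hat u_{m'}|\le(Q-1)\hat u^*,\qquad |x_{m'}-\hat x_{m'}|\le WQ\hat u^* .
\]
\end{lem}

\begin{proof}
We have $x_n-\hat x_n=-\sum_{k<n}\beta_k\Psi_{n,k+1}A_ku_k$, and hence
\[
 u_N-\hat u_N=-\sum_{k<N}\Big(\iota\alpha_kI+\beta_k\sum_{k<n<N}\alpha_nG_n\Psi_{n,k+1}\Big)A_ku_k .
\]
Thus $|u_N-\hat u_N|\le\sum_{k<N}F_k|u_k|$. By induction, this is at most $\hat u^*\big(\prod_{k<N}(1+F_k)-1\big)$. The three bounds follow.
\end{proof}

We now separate the part of $F_k$ that is quadratic in the trace. By \eqref{eq-split},
\begin{equation}\label{eq-F}
 F_k\le C\big(O_k+\sigma_k^2f_k^2\,\Theta_k\big),
\end{equation}
where
\[
 O_k=f_k\Big(\alpha_k+\beta_k\sum_{n>k}\alpha_nf_{k,n}|\Psi_{n,k+1}|\Big),\qquad
 \Theta_k=\sum_{i=0}^\infty q^{-i/2}L_{k,k+i}\ge1 .
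\]
Put $\hat\alpha_k=\alpha_k+\beta_k\sum_{n>k}\alpha_n\pi_{k,n}$. Lemmas~\ref{lem-tail} and~\ref{lem-psi} give
\begin{equation}\label{eq-O}
 \|O_k\|_{p,k}\le C\hat\alpha_kf_k,\qquad \|\Theta_k\|_{p,k}\le C,\qquad \hat\alpha_k\le C\eta\beta_k,\qquad \sum_k\hat\alpha_k\le CT_\I .
\end{equation}

\begin{lem}\label{lem-Q}
We have
\[
 \|W\|_{p,m}\le Cf_m,\qquad \|V_m\|_{p,m}\le C\eta(1+hf_m),\qquad \|\log Q\|_{p,m}\le C(T_\I+h^{1/p}f_m).
\]
\end{lem}

\begin{proof}
By \eqref{eq-split}, $\|f_k\|_{p,m}\le C(1+q^{k-m}f_m)$. Together with Lemma~\ref{lem-psi}, this bounds $W$. The bound on $V_m$ follows from $V_m\le c_1\eta\sum_n\beta_n(f_{m,n}|\Psi_{n,m}|+L_{m,n}f_m)$.

Let $\psi_k=\psi(\sigma_kf_k)$. For $\Theta\ge1$ we have $\log(1+\Theta t^2)\le\Theta\log(1+t^2)\le\Theta\psi(t)$. So \eqref{eq-F} gives
\[
 \log Q\le C\sum_kO_k+C\sum_k\Theta_k\psi_k .
\]
By \eqref{eq-O}, the first sum has norm at most $C(T_\I+hf_m)$. For the second, fix $i\ge1$ and let $k$ run through one residue class modulo $i$. The variables $\psi_k(L_{k,k+i}-\E_kL_{k,k+i})$ are then martingale differences. Using \eqref{eq-mart}, Lemma~\ref{lem-tail} and $\sum\psi_k^p\le(\sum\psi_k)^p$, and adding the $i$ classes, we get
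\[
 \Big\|\sum_k\psi_kL_{k,k+i}\Big\|_{p,m}\le Ciq^i\Big\|\sum_k\psi_k\Big\|_{p,m}.
\]
Multiplying by $q^{-i/2}$, summing over $i$ and applying Lemma~\ref{lem-sums}(ii), we obtain
\begin{equation}\label{eq-diag}
 \Big\|\sum_k\Theta_k\psi(\sigma_kf_k)\Big\|_{p,m}\le C(D_\I^{1/p}+\sigma_mf_m)\le Ch^{1/p}f_m .
\end{equation}
This proves the last bound.
\end{proof}

\subsection{Averaging in the Open Loop}

Fix centered sequences $\epsilon_n,\epsilon_n'$, and let $(U_n,X_n)$ be the open-loop solution that starts from zero at time $m$:
\[
 X_n=\sum_{k<n}\beta_k\Psi_{n,k+1}\epsilon_k,\qquad U_N=\sum_{n<N}\alpha_n(\epsilon_n'+G_nX_n).
\]
Whenever a bound contains a factor $1+|\omega_{k+1}|$, we integrate it out first, conditionally on the states.

\begin{lem}\label{lem-avg}
We have $\|X_n\|_{p,m}\le Cf_m$. For all $K,\delta>0$, the probability $\Pr_m(U^*+|X_{m'}|>\delta)$ tends to zero as $h\to0$, uniformly over $h$-fine windows and on $\{f_m\le K\}$.
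\end{lem}

\begin{proof}
The first claim is proved like the bound on $W$. For the second, we work on $\{f_m\le K\}$ and let the constants depend on $K$. Let $\tau_i$ stand for $\alpha_i$ or $\beta_i$, and suppose $\sum_{i=k}^{n-1}\tau_i\le t$. By \eqref{eq-parts}, Doob's inequality and \eqref{eq-mart},
\begin{equation}\label{eq-local}
 \E_m\max_{k\le N\le n}\Big|\sum_{i=k}^{N-1}\tau_i\epsilon_i\Big|\le C\big((th^{p-1})^{1/p}+h+th\big).
\end{equation}
The same holds for $\epsilon'_i$, which takes care of the terms $\alpha_n\epsilon'_n$ in $U_N$.

Next fix $t>1$. Given $n$, let $k\ge m$ be the least index with $\sum_{i=k}^{n-1}\beta_i\le t$, and write
\[
 X_n=\Psi_{n,k}X_k+\sum_{i=k}^{n-1}\Psi_{n,i+1}\beta_i\epsilon_i .
\]
The first term vanishes if $k=m$, and otherwise its norm has mean at most $Ce^{-c_0t}$. The total variation of $i\mapsto\Psi_{n,i}$ on $[k,n]$ is at most $Ct$. By summation by parts and \eqref{eq-local}, the second term tends to zero in mean as $h\to0$. Since $t$ is arbitrary, $\sup_n\E_m|X_n|\to0$.

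It remains to show that $\sum_n\alpha_nf_n|X_n|\to0$ in probability. By \eqref{eq-split}, $f_n|X_n|\le\min(f_n|X_n|,X_n')+X_n''$, where
\[
 X_n'=\sum_{k<n}\beta_k|\epsilon_k|f_{k,n}|\Psi_{n,k+1}|,\qquad X_n''=\sum_{k<n}\beta_k|\epsilon_k|f_kL_{k,n}.
\]
Lemma~\ref{lem-psi} gives $\|X_n'\|_{p,m}\le C$. Also $f_n|X_n|\to0$ in probability, uniformly in $n$. By uniform integrability, $\sup_n\E_m\min(f_n|X_n|,X'_n)\to0$. Finally,
\[
 \sum_n\alpha_nX_n''\le C\sum_k\sigma_k^2f_k^2\,\Theta_k(1+|\omega_{k+1}|).
\]
If $\sigma_k^2f_k^2$ is replaced by $\psi(\sigma_kf_k)$, the last sum tends to zero in mean by \eqref{eq-diag}. When the modified sum is less than $1$, every $\sigma_kf_k$ is less than $1$, and the two sums are equal. So $\sum_n\alpha_nX''_n\to0$ in probability.
\end{proof}

For regular stepsizes we can give the order of magnitude. The proof exploits the fact that the fast recursion is nonexpansive on every sample path.

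\begin{lem}\label{lem-quant}
If in addition $\nu_n\le\alpha_n$ on $\I$, then $\E X^*\le C\beta_m\alpha_m^{-1/\kappa}$ and $\E\sqrt{U^*}\le C\sqrt{\Delta_m}$.
\end{lem}

\begin{proof}
Write $\alpha=\alpha_m$, $\beta=\beta_m$ and $t=\alpha^{-1/\kappa}$. Since $\sum_n\nu_n\le1$, each of $\alpha_n$, $\beta_n$ and $\alpha_n/\beta_n$ stays within a constant factor of its initial value, and has total variation at most a constant times that value. In particular, $m'-m\le C/\alpha$. By Lemma~\ref{lem-sums}(i), $\Sigma=(\sum_{n=m}^{m'}f_n^2)^{1/2}$ satisfies $\E\Sigma\le Ct$.

For an adapted sequence $Y$, let $[Y]=Y^*+(\sum_n|Y_{n+1}-Y_n|^2)^{1/2}$. In \eqref{eq-parts}, the martingale has predictable quadratic variation at most $C\Sigma^2[Y]^2$. The other terms are at most $C\Sigma[Y]$ by the Cauchy--Schwarz inequality. So by \eqref{eq-mart}, every centered sequence $\tilde\epsilon_n$ satisfies
\begin{equation}\label{eq-bil}
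 \E\max_N\Big|\sum_{n<N}\tilde\epsilon_nY_n\Big|^{1/2}\le C\,\E(\Sigma[Y])^{1/2}\le C\big(t\,\E[Y]\big)^{1/2}.
\end{equation}
Here $\E[Y]$ is the expectation of the random variable $[Y]$.

Since $X_{n+1}-X_n=\beta_n(\epsilon_n-H_nX_n)$ and $\beta_n|\phi_n|^2\le1/2$, we have
\[
 |X_{n+1}|^2+|X_{n+1}-X_n|^2\le|X_n|^2+2\beta_n\epsilon_n^\tr X_n+4\beta_n^2|\epsilon_n|^2 .
\]
Sum over $n$, take square roots, and apply \eqref{eq-bil} with $Y_n=\beta_nX_n$, for which $[Y]\le C\beta[X]$. This gives $\E[X]\le C(\beta t\,\E[X])^{1/2}+C\beta t$. As $\E[X]$ is finite, $\E[X]\le C\beta t$, which proves the first claim.

The sequence $\tilde G_n=G_n-GH^{-1}H_n$ is centered, and
\[
 \alpha_n(\epsilon_n'+G_nX_n)=\alpha_n(\epsilon_n'+GH^{-1}\epsilon_n)+\alpha_n\tilde G_nX_n-GH^{-1}\frac{\alpha_n}{\beta_n}(X_{n+1}-X_n).
\]
For the first two terms, use \eqref{eq-bil} with $Y_n=\alpha_n$ and $Y_n=\alpha_nX_n$. The resulting bounds are $C(\alpha t)^{1/2}$ and $C(\alpha\beta t^2)^{1/2}$. By summation by parts, the partial sums of the third term are at most $C(\alpha/\beta)X^*$, which has mean at most $C\alpha t$. Since $\alpha t+\alpha\beta t^2=\Delta_m$, the second claim follows.
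\end{proof}

\subsection{Stability}

Let $\mu>0$ be the smallest eigenvalue of $B$. Let $\M$ be the random linear map $(u_m,x_m)\mapsto(u_{m'},x_{m'})$ defined by \eqref{eq-sys} without forcing. Given $T>0$, we use the norm
\[
 \|(u,x)\|_\eta=|u|+\varpi|x|,\qquad \varpi=\eta/T,
\]
and the associated operator norm.

\begin{prop}\label{prop-block}
For each $\delta>0$ there are $T\in(0,1/2]$ and $h_0>0$ with the following property. For every $h_0$-fine window with $T\le T_\I\le2T$, the variable $Y=(\log\|\M\|_\eta+\mu T/2)^+$ satisfies
\[
 \E_mY\le\delta Tf_m,\qquad \|Y\|_{p,m}\le Cf_m .
\]
\end{prop}

\begin{proof}
Take $T\le1/(2|B|)$ and $K\ge1$. In this proof $C$ does not depend on $T$ or $K$, and $o(1)$ refers to $h\to0$ with $T$ and $K$ fixed. Without forcing we have $\hat u^*\le|u_m|+V_m|x_m|$ and $\hat x_{m'}=\Psi_{m',m}x_m$. So Lemma~\ref{lem-comp} gives
\begin{equation}\label{eq-crude}
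 \|\M(u,x)\|_\eta\le(1+\varpi W)\,Q\,(|u|+V_m|x|)+\varpi|\Psi_{m',m}||x| .
\end{equation}
Hence $\|\M\|_\eta\le(1+\varpi W)Q(1+V_m/\varpi)$, and by Lemma~\ref{lem-Q},
\begin{equation}\label{eq-Yp}
 \|Y\|_{p,m}\le CT+o(1)f_m .
\end{equation}

We claim that $\Pr_m(Y>0)\le CT+o(1)$ on $\{f_m\le K\}$. On this event, Lemmas~\ref{lem-psi} and~\ref{lem-Q} show that $\varpi W$, $V_m$ and $\Psi_{m',m}$ tend to zero in probability; note that $\sum_n\beta_n\ge T/h$. They also show that
\begin{equation}\label{eq-good}
 Q-1\le\mu/(8|B|),\qquad V_m/\varpi\le1/16
\end{equation}
hold outside an event of probability $CT+o(1)$. By the form of the norm, it suffices to bound $\M$ on unit vectors of the types $(0,x)$ and $(v,0)$. For the first type, \eqref{eq-crude} and \eqref{eq-good} bound the norm of the image by $1/2\le e^{-\mu T/2}$, outside an event of probability $CT+o(1)$.

For the second type, let $\bar x=-H^{-1}Av$. The pair $(u_n-v,x_n-\bar x)$ starts from $(0,-\bar x)$ and solves \eqref{eq-sys} with fast forcing $-A_nv-H_n\bar x$ and slow forcing $-\iota A_nv+G_n\bar x$. The former is centered, and the latter is $-Bv$ plus a centered sequence. The slow component of the corresponding open-loop solution is therefore
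\[
 -\Big(\sum_{n<N}\alpha_n\Big)Bv+U_N+O(V_m).
\]
By Lemma~\ref{lem-avg}, $U^*\to0$ in probability, and by linearity this is uniform over $|v|=1$. On the event \eqref{eq-good}, Lemma~\ref{lem-comp} shows that up to a term tending to zero in probability,
\[
 |u_{m'}|\le|I-T_\I B|+2T|B|(Q-1)\le1-3\mu T/4 .
\]
Also $\varpi|x_{m'}|\le\varpi WQ$, which tends to zero in probability. Since $1-\mu T/2\le e^{-\mu T/2}$, the claim follows.

On $\{f_m>K\}$, \eqref{eq-Yp} gives $\E_mY\le(CT/K+o(1))f_m$. On $\{f_m\le K\}$, \eqref{eq-Yp}, the claim and H\"older's inequality give $\E_mY\le(CT+o(1))^{2-1/p}$. We choose first $K$ large, then $T$ small, and then $h_0$ small.
\end{proof}

Let $c_2$ be such that $\E_kf_{k,n}\le c_2$ for all $k\le n$. We now fix $T$ and $h_0$ according to Proposition~\ref{prop-block} with $\delta=\delta_0=\mu/(64c_2)$, and we put $\varsigma=\mu T/4$. A window as in the proposition has at least $T/h_0$ iterations. By decreasing $h_0$, we may therefore assume that $h_0\le T$ and $\E_mf_{m'}\le c_2+f_m/2$.

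Starting from an index $m_0$, we cut the time axis into \emph{blocks} $\I_j=[m_j,m_{j+1})$, each as short as possible subject to $T_{\I_j}\ge T$. On the $j$-th block we use a value $\eta_j$ of $\eta$. With the forcing \eqref{eq-forcing} and all quantities computed on that block, we put
\[
 \Er_j=(1+\varpi W)\,Q\,U^*+\varpi|X_{m_{j+1}}| .
\]

\begin{prop}\label{prop-chain}
Suppose that all blocks are $h_0$-fine and that $\eta_{j+1}\le e^{\varsigma/2}\eta_j$. For each $\delta>0$ there is $K$, independent of the stepsizes and of $m_0$, such that for each $l\ge0$, with probability at least $1-\delta$,
\[
 \max_{n\in\I_l}|\theta_n-\topt|\le K\Big(e^{-\varsigma l}\big(|\theta_{m_0}-\topt|+|x_{m_0}|\big)+\sum_{k=0}^le^{-\varsigma k}\Er_{l-k}\Big).
\]
\end{prop}

\begin{proof}
Let $Y_j$ be the variable of Proposition~\ref{prop-block} for block $j$, and let $z_j=\|(u_{m_j},x_{m_j})\|_{\eta_j}$. By linearity and Lemma~\ref{lem-comp},
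\begin{equation}\label{eq-rec}
 z_{j+1}\le e^{\varsigma/2}\big(e^{-2\varsigma+Y_j}z_j+\Er_j\big).
\end{equation}

Put $Y_j'=Y_j+2\delta_0T(f_{m_{j+1}}-f_{m_j})$. This variable is $\F_{m_{j+1}}$-measurable, with $\|Y'_j\|_p\le C$ and $\E_{m_j}Y_j'\le2\delta_0Tc_2=\varsigma/8$. For $k\le l$ we have
\[
 \sum_{j=l-k}^{l-1}Y_j\le\frac{k\varsigma}8+\sum_{j=l-k}^{l-1}(Y_j'-\E_{m_j}Y'_j)+2\delta_0Tf_{m_{l-k}} .
\]
By \eqref{eq-mart}, the last two terms have $p$-th moment at most $Ck$. Setting $Y_j=0$ for $j<0$, we get, for all $k\ge1$ and $K'>0$,
\[
 \Pr\Big(\sum_{j=l-k}^{l-1}Y_j>K'+\frac{k\varsigma}4\Big)\le\frac{Ck}{(K'+k\varsigma/8)^p}.
\]
Since $p>1$, the sum of the right-hand side over $k=1,2,4,\dots$ tends to zero as $K'\to\infty$. The $Y_j$ are nonnegative. So for large $K'$, with probability at least $1-\delta/2$,
\[
 \sum_{j=l-k}^{l-1}Y_j\le K'+k\varsigma/2\qquad\text{for all }k\ge1 .
\]
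On this event, iterating \eqref{eq-rec} gives $z_l\le Ce^{K'}\big(e^{-\varsigma l}z_0+\sum_{k=1}^le^{-\varsigma k}\Er_{l-k}\big)$. Inside block $l$, Lemma~\ref{lem-comp} gives $u^*\le Q(1+V_{m_l}/\varpi)z_l+\Er_l$. The factor in front of $z_l$ is bounded in probability by Lemma~\ref{lem-Q}, uniformly in $l$ and in the stepsizes.
\end{proof}

We shall combine the proposition with the following consequence of Markov's inequality. If nonnegative variables $\Er_j'$ satisfy $\|\log^+\Er'_j\|_p\le C$, then for $K>1$,
\begin{equation}\label{eq-logs}
 \sup_l\,\Pr\big(\Er'_{l-k}>Ke^{\varsigma k/4}\text{ for some }0\le k\le l\big)\le\sum_{k\ge0}\frac{C}{(\log K+\varsigma k/4)^p}\ \longrightarrow\ 0\quad\text{as }K\to\infty .
\end{equation}

\subsection{Convergence for Diminishing Stepsizes}

\begin{thm}\label{thm-conv}
Let Assumptions~\ref{as-model}--\ref{as-step} and Condition~\ref{cond-kappa} hold, and let $\{\theta_n\}$ be generated by the unconstrained GTDa or GTDb algorithm \eqref{eq-alg}. If \eqref{eq-crit} holds, then for each initial condition there are $T_n\to\infty$ such that, for every $\delta>0$,
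\[
 \lim_{n\to\infty}\Pr\Big(\max_{n\le i\le m(n,T_n)}|\theta_i-\topt|>\delta\Big)=0 .
\]
Condition \eqref{eq-crit} holds if $\beta_n\alpha_n^{1-2/\kappa}\to0$. In particular, it always holds if $\kappa=2$.
\end{thm}

\begin{proof}
By Assumption~\ref{as-step} and \eqref{eq-crit}, we can choose $m_0$ so that block $j$ is $h_j'$-fine with $h_j'\le h_0$ and $h'_j\to0$. Take $\eta_j=h_0$. Since $\|f_{m_j}\|_p\le C$, Lemmas~\ref{lem-Q} and~\ref{lem-avg} show that $\Er_j\to0$ in probability.

On each block, $U^*\le C\sum_kF_k(1+|\omega_{k+1}|)$ and $\sum_kF_k\le Q$, so $\E(U^*/Q)\le C$. Also
\[
 \log^+\Er_j\le C+\log(1+W)+2\log Q+\log^+(U^*/Q)+\log^+|X_{m_{j+1}}| .
\]
Hence $\|\log^+\Er_j\|_p\le C$, and \eqref{eq-logs} applies to $\Er_j$. Consider the sum $\sum_ke^{-\varsigma k}\Er_{l-k}$. By \eqref{eq-logs}, the part with $k>k_0$ tends to zero in probability as $k_0\to\infty$, uniformly in $l$. For fixed $k_0$, the remaining part tends to zero in probability as $l\to\infty$. Proposition~\ref{prop-chain} now shows that $\max_{n\in\I_l}|\theta_n-\topt|\to0$ in probability.

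For fixed $T'$, the range $[n,m(n,T')]$ meets a bounded number of blocks, so the maximum of $|\theta_i-\topt|$ over it tends to zero in probability. This remains true if $T'=T_n$ tends to infinity slowly enough. The last assertions follow from the identity
\begin{equation}\label{eq-id}
 \sigma_n^\kappa=\alpha_n\big(\beta_n\alpha_n^{1-2/\kappa}\big)^{\kappa/2}. \qedhere
\end{equation}
\end{proof}

\subsection{Error Bound for Constant and Regularly Diminishing Stepsizes}

We now replace Assumption~\ref{as-step} by the requirement that, for some $n_0$,
\begin{equation}\label{eq-reg}
 \Delta_n\le h,\qquad \alpha_n\le h\beta_n,\qquad \nu_n\le h\alpha_n\qquad\text{for all }n\ge n_0 .
\end{equation}
The last inequality holds for constant stepsizes. It holds eventually for polynomial stepsizes with $n\alpha_n\to\infty$. For small $h$, \eqref{eq-reg} implies $1/\alpha_{n+1}\le1/\alpha_n+2h$, so that $1/\alpha_n=O(n)$ and $\sum_n\alpha_n=\infty$.

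\begin{thm}\label{thm-rate}
Let Assumptions~\ref{as-model}--\ref{as-A} and Condition~\ref{cond-kappa} hold. There are $h,c>0$, and for each $\delta>0$ a constant $K$, such that for all stepsizes satisfying \eqref{eq-reg} and each $n\ge n_0$, the unconstrained GTDa and GTDb iterates satisfy
\[
 \max_{n\le i\le m(n,1)}|\theta_i-\topt|\le K\Big(\Delta_n+e^{-c(\alpha_{n_0}+\dots+\alpha_n)}\big(|\theta_{n_0}-\topt|+|x_{n_0}|\big)\Big)
\]
with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Take $m_0=n_0$ and $\eta_j=\max_{\I_j}\alpha_n/\beta_n$. Since $\beta_n\le\Delta_n$, \eqref{eq-id} shows that the blocks are $h^{\kappa/2}$-fine. Over two consecutive blocks, $\alpha_n$, $\beta_n$ and $\Delta_n$ change by factors of at most $e^{ChT}$. So for small $h$, Proposition~\ref{prop-chain} applies and $\Delta_{m_{l-k}}\le e^{\varsigma k/4}\Delta_{m_l}$.

By Lemma~\ref{lem-quant}, on block $j$ we have $\E(U^*/\Delta_{m_j})^{1/2}\le C$ and $\E(\varpi X^*)\le C\alpha_{m_j}^{1-1/\kappa}$. Together with Lemma~\ref{lem-Q}, this shows that \eqref{eq-logs} applies to $\Er_j'=\Er_j/\Delta_{m_j}$. Thus $\Delta_{m_l}^{-1}\sum_ke^{-\varsigma k}\Er_{l-k}$ is bounded in probability, uniformly in $l$ and in the stepsizes. Finally, if $n\in\I_l$, then $\alpha_{n_0}+\dots+\alpha_n\le2T(l+1)$, and $[n,m(n,1)]$ meets a bounded number of blocks. Applying Proposition~\ref{prop-chain} to each of them completes the proof.
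\end{proof}

For constant stepsizes the bound is $K(\alpha^{1-1/\kappa}+\beta\alpha^{1-2/\kappa}+Ce^{-c\alpha n})$, where $C$ depends on $(\theta_0,x_0)$. This gives the conclusion of \cite[Theorem 3.2]{Yu17} for the unconstrained algorithms, in the limit where $\beta$, $\alpha/\beta$ and $\beta\alpha^{1-2/\kappa}$ tend to zero.

\begin{rem}[About Assumption~\ref{as-A}]\label{rem-ext}
Linearly dependent features are handled as in \cite{Yu17}. If the initial vectors lie in the span of the $\phi(s)$, then so do all iterates, and $A$ need only be nonsingular on that subspace. The assumption can be dropped there altogether if a regularizer $\frac\tau2|\theta|^2$ with $\tau>0$ is used, that is, if $-\alpha_n\tau\theta_n$ is added to the slow update. Let $\topt$ then be the regularized minimizer, and center $x_n$ at $H^{-1}(b-A\topt)$. The errors satisfy \eqref{eq-sys} with centered forcing and with $\iota A_n+\tau I$ in place of $\iota A_n$. All proofs of this section apply, with $B+\tau I$ in place of $B$.
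\end{rem}

\section{Convergence Analyses II: Necessity and Lower Bounds}\label{sec-low}

The results of this section are:
\begin{itemize}
\item necessity of \eqref{eq-crit}, and its constant-stepsize analogue: Theorem~\ref{thm-nec};
\item exactness of the order $\Delta_n$: Theorem~\ref{thm-lower};
\item consequences for common stepsizes: Corollary~\ref{cor-univ}.
\end{itemize}
In addition to Assumptions~\ref{as-model}--\ref{as-A}, the lower bounds use the following.

\begin{assumption}[Nondegenerate model with infinite-variance traces]\label{as-nd}\hfill
\begin{itemize}
\item[\rm(i)] There is a single trace, with state-dependent $\lambda$. The matrix $P\Gamma\Lambda$ is irreducible, $\varrho(2)>1$, and $\kappa\in(1,2)$ is the root of $\varrho(\kappa)=1$. In the case of GTDb, $\lambda$ is not identically $1$.
\item[\rm(ii)] Some linear combination of the features is positive at all states.
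\item[\rm(iii)] The reward noise has positive variance on every transition.
\item[\rm(iv)] $S_0$ has distribution $\xi$, $e_0=\phi_0$, and $(\theta_0,x_0)$ is any fixed vector.
\end{itemize}
\end{assumption}

Part (ii) holds, for instance, for state aggregation and for any features that include a constant. Together with (iv), it gives $cf_n\le|e_n|\le Cf_n$. If $\lambda\equiv1$, the slow update of GTDb does not involve $x_n$, which is why (i) excludes that case.

\subsection{The Effect of One Large Trace}

\begin{lem}\label{lem-lowtail}
There are $c,c_3>0$ such that $\Pr(t\le f_k\le c_3t,\ S_k=s)\ge ct^{-\kappa}$ for all $s\in\S$, whenever $t\ge1$ and $q^kt\le c$.
\end{lem}

\begin{proof}
Let $\upsilon$ be the eigenvector from the proof of Lemma~\ref{lem-tail}. Since $(y+1)^\kappa\ge y^\kappa+1$,
\[
 \E_n\big(\upsilon(S_{n+1})f_{n+1}^\kappa\big)\ge\upsilon(S_n)f_n^\kappa+\min_s\upsilon(s).
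\]
Let $N_t$ be the first time at which $f_n>t$. Up to that time $f_n\le Ct$, so optional stopping gives $\E N_t\le Ct^\kappa$. With probability at least $1/2$, therefore, some $n\le2Ct^\kappa$ has $\bar f_n>t$. By stationarity and the union bound, $\Pr(\bar f_0>t)\ge ct^{-\kappa}$.

From every state there is a path to $s$ of length at most $|\S|$ along which $a(\cdot,\cdot)>0$. Following it has probability at least $c$, and it decreases $\bar f_n$ by at most a constant factor. Using stationarity again and rescaling $t$, we get $\Pr(\bar f_0>2t,\,S_0=s)\ge ct^{-\kappa}$. By the upper bound in Lemma~\ref{lem-tail}, this remains true with the added restriction $\bar f_0\le c_3t$, for large $c_3$ and a smaller $c$. Finally, $0\le\bar f_k-f_k\le L_{0,k}\bar f_0$, so $\Pr(\bar f_k-f_k>t)\le Cq^k/t\le C(q^kt)\,t^{-\kappa}$.
\end{proof}

Write $G_n=\mathsf g_ne_n^\tr$, where $\mathsf g_n$ is a function of $(S_n,S_{n+1})$, and let
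\[
 \bar g(s)=\E\Big(\sum_{n=0}^\infty L_{0,n}\,\mathsf g_n\ \Big|\ S_0=s\Big).
\]
The vectors $\bar g(s)$ are the rows of $(I-P\Gamma\Lambda)^{-1}(I-P\Gamma)\Phi$ for GTDa, and of $-(I-P\Gamma\Lambda)^{-1}P\Gamma(I-\Lambda)\Phi$ for GTDb. Both matrices are nonzero, the second by Assumption~\ref{as-nd}(i)--(ii). We fix states $s^\circ,s^\bullet$ with $a(s^\circ,s^\bullet)>0$ and $\bar g(s^\bullet)\ne0$.

Consider a window $\I=[m,m')$ and $k\in\I$. Given the states, $\theta_{m'}$ is an affine function of the reward noises. The coefficient of $\omega_{k+1}$ is $\rho_kv_k$, where $v_k$ is the value of $u_{m'}$ when the unforced system \eqref{eq-sys} starts from $(\iota\alpha_ke_k,\beta_ke_k)$ at time $k+1$. Its open-loop counterpart is
\[
 \hat v_k=\Big(\iota\alpha_kI+\beta_k\sum_{n>k}\alpha_nG_n\Psi_{n,k+1}\Big)e_k .
\]
The slow component of this open-loop solution is bounded by $F_k$ at all times. So Lemma~\ref{lem-comp}, applied on $[k+1,m')$, gives
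\begin{equation}\label{eq-v}
 |\hat v_k|\le F_k,\qquad |v_k-\hat v_k|\le(Q-1)F_k .
\end{equation}
Every possible transition has probability at least $c$. Hence \eqref{eq-F}--\eqref{eq-O} also give
\begin{equation}\label{eq-F1}
 \|O_k\|_{p,k+1}\le C\hat\alpha_kf_k,\qquad \|F_k\|_{p,k+1}\le C(\hat\alpha_kf_k+\sigma_k^2f_k^2).
\end{equation}

We call $\I$ \emph{$h$-small} if it is $h$-fine, $T_\I\le h$, and $q^k\le h\alpha_k$ for $k\in\I$. By \emph{levels} we mean deterministic numbers $t_k\le1/\alpha_k$, $k\in\I$, with $\sum_kt_k^{-\kappa}=1$ and $t_k\le q^{-1/2}t_{k+1}$. They define the events
\[
 E_k=\{t_k\le f_k\le c_3t_k,\ S_k=s^\circ,\ S_{k+1}=s^\bullet\}\in\F_{k+1}.
\]

\begin{lem}\label{lem-spike}
For each $C_0\ge1$ there is $c_*>0$ with the following property. Let $\I$ be $c_*$-small, with levels $t_k$. Suppose that a number $\vartheta>0$ and a deterministic set $\I'\subset\I$ with $\sum_{k\in\I'}t_k^{-\kappa}\ge1/4$ satisfy
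\begin{equation}\label{eq-spike}
 |\E_{k+1}\hat v_k|\ge\vartheta/C_0\quad\text{and}\quad\|F_k\|_{p,k+1}\le C_0\vartheta\qquad\text{on }E_k,\ \text{for }k\in\I' .
\end{equation}
Then $\Pr(|\theta_{m'}-\topt|\ge c_*\vartheta)\ge c_*$.
\end{lem}

\begin{proof}
The constants in this proof may depend on $C_0$, but not on $c_*$. We use the Paley--Zygmund inequality: for $N\ge0$,
\[
 \Pr(N\ge\tfrac12\E N)\ge\big(\E N/(2\|N\|_p)\big)^{p/(p-1)} .
\]
Apply it conditionally to $|\hat v_k|\le F_k$, and apply Markov's inequality to $F_k$. For a suitable $C'$, the event $E_k'=\{|\hat v_k|\ge\vartheta/(2C_0),\ F_k\le C'\vartheta\}$ then satisfies $\Pr_{k+1}(E_k')\ge c$ on $E_k$.

Let $N$ be the number of $k\in\I'$ for which $E_k\cap E_k'$ occurs. Since $q^kt_k\le c_*$, Lemma~\ref{lem-lowtail} gives $\E N\ge c$. Since $N\le\sum_k\psi(f_k/t_k)$, Lemma~\ref{lem-sums}(ii) gives $\|N\|_p\le C$. Hence $\Pr(N>0)\ge c$. On the other hand, Lemma~\ref{lem-Q} gives
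\[
 \Pr\big(Q-1>1/(4C_0C')\big)\le Cc_*^{1/p}.
\]
By \eqref{eq-v}, if $c_*$ is small, then with probability at least $c/2$ there is $k$ with $\rho_k=\rho(s^\circ,s^\bullet)$ and $|v_k|\ge\vartheta/(4C_0)$.

This event and the first such $k$ are determined by the states. Condition on the states and on all noises other than $\omega_{k+1}$. The component of $\theta_{m'}-\topt$ along $v_k$ is then $\rho_k|v_k|(\omega_{k+1}-y)$ for a fixed number $y$. By Assumption~\ref{as-nd}(iii), there is $c>0$ such that $\Pr(|\omega_{k+1}-y|\ge c)\ge c$ for all $y$. The lemma follows.
\end{proof}

The next proposition isolates the quadratic effect described in the introduction.

\begin{prop}\label{prop-quad}
There are $c_4,c>0$ such that every $c_4$-small window with
\[
 \max_k\sigma_k^\kappa\le c_4D_\I\qquad\text{and}\qquad\sum_k\hat\alpha_k^\kappa\le c_4D_\I^2
\]
satisfies $\Pr(|\theta_{m'}-\topt|\ge cD_\I^{2/\kappa})\ge c$.
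\end{prop}

\begin{proof}
Take the levels $t_k=D_\I^{1/\kappa}/\sigma_k$ and $\vartheta=D_\I^{2/\kappa}$. Since $|e_n-L_{k,n}e_k|\le Cf_{k,n}$,
\[
 \Big|\hat v_k-\sigma_k^2\sum_{n>k}L_{k,n}\,\mathsf g_n\,\frac{\alpha_n}{\alpha_k}\,e_k^\tr\Psi_{n,k+1}e_k\Big|\le CO_k .
\]
We have $|(\alpha_n/\alpha_k)\Psi_{n,k+1}-I|\le Cc_4(n-k)q^{-(n-k)/2}$ and $\E_{k+1}L_{k,n}\le Cq^{n-k}$. Using \eqref{eq-F1}, we find that on $E_k$,
\begin{equation}\label{eq-mean}
 \E_{k+1}\hat v_k=\sigma_k^2|e_k|^2\big(a(s^\circ,s^\bullet)\,\bar g(s^\bullet)+O(c_4+q^{m'-k})\big)+O(\hat\alpha_kt_k).
\end{equation}
On the same event, $c\vartheta\le\sigma_k^2|e_k|^2\le C\vartheta$.

Let $\I'$ consist of those $k$ with $m'-k>N_0$ and $\hat\alpha_kt_k\le\delta\vartheta$. Fix $N_0$ large and $\delta$ small. For all small $c_4$, \eqref{eq-mean} and \eqref{eq-F1} then give \eqref{eq-spike}, with $C_0$ independent of $c_4$. An index with $\hat\alpha_kt_k>\delta\vartheta$ has $t_k^{-\kappa}\le\delta^{-\kappa}\hat\alpha_k^\kappa/D_\I^2$, and every index has $t_k^{-\kappa}\le c_4$. Therefore
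\[
 \sum_{k\notin\I'}t_k^{-\kappa}\le(N_0+\delta^{-\kappa})\,c_4 .
\]
For small $c_4$ this is at most $3/4$, and Lemma~\ref{lem-spike} applies.
\end{proof}

\subsection{Failure of Convergence}

\begin{thm}\label{thm-nec}
Let Assumptions~\ref{as-model}, \ref{as-A} and~\ref{as-nd} hold, and consider unconstrained GTDa or GTDb.
\begin{itemize}
\item[\rm(i)] Under Assumption~\ref{as-step}, $\theta_n\to\topt$ in probability if and only if \eqref{eq-crit} holds.
\item[\rm(ii)] For each $D>0$ there is $\delta>0$ such that, for all constant stepsizes with $\beta\le\delta$, $\alpha/\beta\le\delta$ and $\beta\alpha^{1-2/\kappa}\ge D$, we have $\liminf_{n\to\infty}\Pr(|\theta_n-\topt|\ge\delta)\ge\delta$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Sufficiency is Theorem~\ref{thm-conv}. Suppose that the sum in \eqref{eq-crit} exceeds some positive number for infinitely many $n$. For large such $n$, cut $[n,m(n,1)]$ into at most $2/c_4+1$ windows with $T_\I\le c_4$. One of them has $D_\I\ge D_0$, where $D_0\in(0,c_4/2]$ does not depend on $n$. Since $\sigma_k\to0$, we can shorten it so that $D_0\le D_\I\le2D_0$.

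Since $\nu_k\to0$, we have $q^k/\alpha_k\to0$. So these windows are eventually $c_4$-small. Along them, $\max_k\sigma_k\to0$, and by \eqref{eq-O},
\[
 \sum_k\hat\alpha_k^\kappa\le C\max_k\beta_k^{\kappa-1}\to0 .
\]
Proposition~\ref{prop-quad} gives $\Pr(|\theta_{m'}-\topt|\ge cD_0^{2/\kappa})\ge c$ for infinitely many $m'$.

(ii) Put $D_0=\frac12c_4\min(1,D^{\kappa/2})$. For large $n$, take the shortest window that ends at $m'=n$ and has $D_\I\ge D_0$. If $\delta$ is small, then $D_\I\le2D_0$, and \eqref{eq-id} gives $T_\I\le c_4$. The other hypotheses of Proposition~\ref{prop-quad} are checked as in (i).
\end{proof}

\subsection{The Exact Order of the Error}

\begin{thm}\label{thm-lower}
Let Assumptions~\ref{as-model}, \ref{as-A} and~\ref{as-nd} hold. There are $h,c>0$ such that, for all stepsizes satisfying \eqref{eq-reg}, the unconstrained GTDa and GTDb iterates satisfy
\[
 \liminf_{n\to\infty}\Pr\big(|\theta_n-\topt|\ge c\,\Delta_n\big)\ge c .
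\]
\end{thm}

\begin{proof}
Let $n$ be large, and write $\alpha=\alpha_n$, $\beta=\beta_n$. We use a window that ends at $m'=n$ and has $T_0/2\le T_\I\le T_0$, where $T_0$ is chosen first and $h$ afterwards. On this window the stepsizes are $\alpha(1+O(h))$ and $\beta(1+O(h))$, and $\hat\alpha_k\le C\alpha$ by \eqref{eq-O}. For small $h$ and large $n$ the window is $T_0$-small, by \eqref{eq-id} and because $1/\alpha_k=O(k)$.

\emph{Case 1: $\beta^\kappa\ge C_1\alpha$, for a large constant $C_1\ge1$.} Take $T_0=c_4$. Then
\[
 D_\I^2\ge c\,\alpha^{\kappa-2}\beta^\kappa,\qquad \sum_k\hat\alpha_k^\kappa\le C\alpha^{\kappa-1},\qquad \max_k\sigma_k^\kappa\le C\alpha D_\I .
\]
So Proposition~\ref{prop-quad} applies if $C_1$ is large and $h$ is small. It gives the claim, since $D_\I^{2/\kappa}\ge c\beta\alpha^{1-2/\kappa}\ge c\Delta_n$.

\emph{Case 2: $\beta^\kappa<C_1\alpha$.} Now $\Delta_n\le C\alpha^{1-1/\kappa}$. Take the levels $t_k=t=(m'-m)^{1/\kappa}$, let $\I'$ be the first half of $\I$, and let $\vartheta=\alpha t$. Then $\beta t\le CT_0^{1/\kappa}$, and \eqref{eq-F1} gives $\|F_k\|_{p,k+1}\le C\vartheta$ on $E_k$.

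Since $\beta_k\alpha_i=\alpha_k\beta_i(1+O(h))$ and $\sum_{i>k}\beta_iH_i\Psi_{i,k+1}=I-\Psi_{m',k+1}$, we have
\[
 \hat v_k=\alpha_k\Big(\iota I+GH^{-1}(I-\Psi_{m',k+1})+\sum_{i>k}\tilde G_iY_i\Big)e_k+O(hF_k).
\]
Here $\tilde G_i=G_i-GH^{-1}H_i$ is centered, and $Y_i=\beta_i\Psi_{i,k+1}$ is adapted, with $|Y_{i+1}-Y_i|\le Ch\beta|\Psi_{i,k+1}|$. Apply \eqref{eq-parts}, in which the martingale term has conditional mean zero. By \eqref{eq-split} and Lemma~\ref{lem-psi}, on $E_k$,
\[
 \Big|\E_{k+1}\sum_{i>k}\tilde G_iY_i\Big|\le C\beta f_k+Ch\beta\sum_{i>k}(q^{i-k}f_k+\pi_{k,i})\le C(\beta t+h).
\]
For $k\in\I'$ we also have $\E_{k+1}|\Psi_{m',k+1}|\le Ce^{-cT_0/h}$. As $\iota I+GH^{-1}=A^\tr H^{-1}$, we conclude that on $E_k$,
\[
 \big|\E_{k+1}\hat v_k-\alpha_kA^\tr H^{-1}e_k\big|\le C\vartheta\big(T_0^{1/\kappa}+h+e^{-cT_0/h}\big).
\]
By Assumption~\ref{as-A}, $|\alpha_kA^\tr H^{-1}e_k|\ge c\vartheta$ on $E_k$. Thus, for small $T_0$ and then small $h$, \eqref{eq-spike} holds with $C_0$ independent of $T_0$. We fix such a $T_0\le c_*$ and apply Lemma~\ref{lem-spike}. This gives the claim, because $\vartheta\ge cT_0^{1/\kappa}\alpha^{1-1/\kappa}$.
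\end{proof}

\subsection{Consequences for Common Stepsizes}

\begin{cor}\label{cor-univ}
The following hold for unconstrained GTDa and GTDb.
\begin{itemize}
\item[\rm(i)] Let $\alpha_n=(n+1)^{-\mathsf a}$ and $\beta_n=(n+1)^{-\mathsf b}$ with $0<\mathsf b<\mathsf a\le1$. Under Assumptions~\ref{as-model}, \ref{as-A} and~\ref{as-nd}, $\theta_n\to\topt$ in probability if and only if $\mathsf b/\mathsf a>2/\kappa-1$. Every such pair of stepsizes fails on some model with two states and one feature.
\item[\rm(ii)] Stepsizes satisfying Assumption~\ref{as-step} give convergence in probability on all models satisfying Assumptions~\ref{as-model}--\ref{as-A} if and only if \eqref{eq-crit} holds for every $\kappa>1$. This is the case if $\beta_n=\alpha_n\log(1/\alpha_n)$.
\end{itemize}
\end{cor}

\begin{proof}
For the stepsizes in (i), the sum in \eqref{eq-crit} has order $n^{\mathsf a-(\mathsf a+\mathsf b)\kappa/2}$. So the equivalence in (i) follows from Theorem~\ref{thm-nec}.

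Consider two states, with both rows of $P^o$ equal to $(0.5,0.5)$ and both rows of $P$ equal to $(0.9,0.1)$. Take $\phi\equiv1$, constants $\lambda,\gamma\in(0,1)$, and standard normal rewards. Then
\[
 A=\frac{1-\gamma}{1-\lambda\gamma}>0,\qquad \varrho(t)=\tfrac12(\lambda\gamma)^t\,(1.8^t+0.2^t).
\]
For each $t>1$, strict convexity gives $\varrho(t)>1$ when $\lambda\gamma$ is close to $1$. So Assumption~\ref{as-nd} can be met with $\kappa$ arbitrarily close to $1$, which completes (i). If \eqref{eq-crit} fails for one exponent, it fails for all smaller ones, so the same models give necessity in (ii). Sufficiency follows from Theorem~\ref{thm-conv}. Finally, if $\beta_n=\alpha_n\log(1/\alpha_n)$, then $\beta_n\alpha_n^{1-2/\kappa}\to0$ for every $\kappa>1$.
\end{proof}

For example, with $\gamma=0.99$ and $\lambda=0.96$ the two-state model has $\varrho(1.2)\approx1.02$, so $\kappa<6/5$. The square-summable stepsizes $\alpha_n=1/(n+1)$ and $\beta_n=(n+1)^{-2/3}$ then do not give convergence in probability, and hence not almost sure convergence. With the same stepsizes, the constrained algorithms converge in probability by \cite[Theorems 3.1 and 3.4]{Yu17}.

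\section{Discussion}\label{sec-disc}

For nondegenerate models with $\kappa<2$ and regular stepsizes, our results divide the range of the fast stepsize into three parts. If $\alpha_n\ll\beta_n\le\alpha_n^{1/\kappa}$, the error has order $\alpha_n^{1-1/\kappa}$, whatever $\beta_n$ is. If $\alpha_n^{1/\kappa}\le\beta_n\ll\alpha_n^{2/\kappa-1}$, the error has order $\beta_n\alpha_n^{1-2/\kappa}$; in this part, reducing the slow stepsize alone makes the error larger. Beyond that, the unconstrained algorithms do not converge, and the constraints in \cite{Yu17} cannot be dispensed with. When $\kappa$ is unknown, a logarithmic separation of the time-scales is always safe.

Several questions remain open. We have not treated singular $A$ without a regularizer. We have no converse in the borderline case $\varrho(2)=1$, where Theorem~\ref{thm-conv} applies with every $\kappa<2$. Our bounds hold in probability, and we do not claim the convergence in mean that follows in \cite{Yu17} from the boundedness of the constrained iterates. Finally, the proof of Proposition~\ref{prop-quad} suggests that in the second part of the range, the normalized error has a limit law that is stable with index $\kappa/2$, under a non-lattice condition. We have not proved this.

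\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem{vBE65} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{BMP90} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{Bra86} A.~Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.}, 18:211--220, 1986.

\bibitem{Bur73} D.~L.~Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem{CYOB26} S.~Chandak, A.~Yadav, A.~Ozgur, and N.~Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.

\bibitem{DMNSW21} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T.~Wai. On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning. In \emph{COLT}, 2021. arXiv:2102.00185.

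\bibitem{HKM24} S.~U.~Haque, S.~Khodadadian, and S.~T.~Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.

\bibitem{Kal20} M.~Kaledin, E.~Moulines, A.~Naumov, V.~Tadic, and H.-T.~Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. In \emph{COLT}, 2020. arXiv:2002.01268.

\bibitem{KB18} P.~Karmakar and S.~Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. \emph{Math. Oper. Res.}, 43:130--151, 2018.

\bibitem{Kes73} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.

\bibitem{KT04} V.~R.~Konda and J.~N.~Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14:796--819, 2004.

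\bibitem{KY03} H.~J.~Kushner and G.~G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2nd edition, 2003.

\bibitem{Kwon24} J.~Kwon, L.~Dotson, Y.~Chen, and Q.~Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067, 2024.

\bibitem{LCZ25} S.~D.~Liu, S.~Chen, and S.~Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \emph{J. Mach. Learn. Res.}, 26, 2025. arXiv:2401.07844.

\bibitem{Mae11} H.~R.~Maei. \emph{Gradient Temporal-Difference Learning Algorithms}. PhD thesis, University of Alberta, 2011.

\bibitem{MCLZ26} V.~Mahadevan, C.~Chen, S.~D.~Liu, and S.~Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. In \emph{ICML}, 2026. arXiv:2605.31172.

\bibitem{Ngu26} H.~H.~Nguyen, Q.~D.~T.~Nguyen, D.~A.~Nguyen, and S.~T.~Maguluri. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

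\bibitem{Roi07} A.~Roitershtein. One-dimensional linear recursions with Markov-dependent coefficients. \emph{Ann. Appl. Probab.}, 17:572--608, 2007.

\bibitem{dS05} B.~de Saporta. Tail of the stationary solution of the stochastic equation $Y_{n+1}=a_nY_n+b_n$ with Markovian coefficients. \emph{C. R. Acad. Sci. Paris, Ser. I}, 340:55--58, 2005.

\bibitem{Sut09} R.~S.~Sutton, H.~R.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari, and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}, 2009.

\bibitem{Yu17} H.~Yu. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652, 2017.

\end{thebibliography}

\end{document}
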